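# The cost of one step of memory: lower bounds for autoregressive second-order proximity measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order proximity measures let a random surfer remember its previous node. Wu et al. defined second-order PageRank, personalized PageRank, SimRank and SimRank\*, and computed them by iteration and by sampling. We study how far these algorithms can be improved in their autoregressive model, with fixed memory weight and decay factor, on graphs with $n$ nodes and $m$ edges. First, estimating a personalized PageRank vector to $\ell_1$ error $\epsilon$ from an edge stream requires passes times space $\Omega(\min\{m,n/\epsilon^2\})$, once $m/n$ and $1/\epsilon$ exceed a constant. This bound is unconditional and tight up to logarithmic factors, whereas the first-order cost is nearly linear in $n$. Second, computing one vector of any of the four measures to inverse-polynomial error has the same time exponent in $m$ as counting the triangles on every edge. Third, under the directed $k$-cycle hypothesis, all-pairs computation to such error at maximum degree $n^\mu$, $0<\mu\le1$, requires time $n^{2+\mu-o(1)}$. Time $n^{2+\mu+\mu^2/4+o(1)}$ suffices. The hard graphs are unweighted. They are undirected for personalized PageRank and directed for the other measures.

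**Keywords** Second-order random walk · PageRank · SimRank · Lower bound · Graph stream · Triangle counting

## 1 Introduction

Ranking, link prediction and community detection all rely on a score for how close two nodes are, and random walks are a standard source of such scores. Wu et al. [26] showed experimentally that the scores improve when the surfer remembers the node it has just left. If no record of real trajectories is available, they use an autoregressive model, in which the surfer favors the common out-neighbors of its last two nodes.

Memory makes their algorithms more expensive. One iteration takes time proportional to the number $\sigma$ of paths of length two, which can be quadratic in the number of edges. Their Monte Carlo method avoids this cost, but its sample size grows quadratically in the inverse error. Some of the expense is clearly avoidable. A star has $\sigma=\Theta(m^2)$, yet it has no triangles, so memory has no effect on it. We ask how much of the expense is inherent.

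A small example shows where the difficulty comes from. Suppose that the surfer has moved from $a$ to $b$, and that each of these nodes carries a sign. Four further nodes are labeled by pairs of signs. Join $a$ to the two whose first sign agrees with its own, and join $b$ to the two whose second sign agrees with its own. Exactly one of the four is a common neighbor, and the surfer favors it. Now add the four visiting probabilities, each multiplied by the product of its two signs. The first-order contribution cancels, and what remains is proportional to the product of the signs of $a$ and $b$.

We turn this example into a general construction, the *signed lift*. It gives three results, for every fixed rational memory weight and decay factor in $(0,1)$.

1. **Sampling or storing the graph is optimal in memory.** Suppose that $m/n$ and $1/\epsilon$ exceed a constant. A $p$-pass streaming algorithm with $S$ bits that estimates personalized PageRank to $\ell_1$ error $\epsilon$ has $pS=\Omega(\min\{m,n/\epsilon^2\})$. This is tight up to logarithmic factors (Theorems 1 and 2). On dense graphs with $\epsilon=n^{-1/2}$, one step of memory raises the cost from $\tilde O(n)$ to $\Omega(n^2)$.
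2. **One vector is equivalent to edge triangle counting.** At inverse-polynomial error, each of the four measures can be computed in time $\tilde O(m^\gamma)$ if and only if the triangles on every edge can be counted in that time (Theorem 3).
3. **All pairs are hard even with fast matrix multiplication.** At inverse-polynomial error and maximum degree $n^\mu$, $0<\mu\le1$, the time exponent is at most $2+\mu+\mu^2/4$. It is at least $2+\mu$ unless the directed $k$-cycle hypothesis fails (Theorems 4 and 5). The first-order exponent is at most $9/4$ for all $\mu$.

For personalized PageRank, all lower bounds hold on unweighted undirected graphs. For the other measures we add one-way edges, and for SimRank and SimRank\* also self-loops.

## 2 Related work

The measures studied here are from [24,26], and the autoregressive rule adapts a model of Raftery [21]. The node2vec walk [15] is a different second-order walk that also depends on triangles; see Avena et al. [4] for its stationary behavior. Later work on computation has concentrated on sampling. Shao et al. [23] trade memory for sampling time using acceptance–rejection, and out-of-core systems reduce disk traffic [18,25]. We know of no earlier lower bound that separates the measures of [26] from their first-order forms.

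First-order walks have been studied in streams [11,13,17]. The lower bounds there concern sampling walks or algorithms with few passes. No first-order argument can give Theorem 1, because first-order power iteration needs only $O(\log(1/\epsilon))$ passes and $O(n\log(n/\epsilon))$ bits. Query lower bounds for first-order personalized PageRank under entrywise guarantees appear in [6,16]. For $\ell_1$ error on directed graphs, [19] gives the first-order bounds $\Omega(n)$ and $O(n/\epsilon^2)$.

*Edge triangle counting* asks for the number of triangles on each edge of an undirected graph. The method of Alon, Yuster and Zwick [2] solves it in time $m^{2\omega/(\omega+1)+o(1)}$, where $\omega$ is the matrix multiplication exponent. This is $m^{18/13+o(1)}$ with the recent bound $\omega\le9/4$ [20]. Duraj et al. [14] proved the problem equivalent to a family of range query problems. Theorem 3 adds four proximity measures to their class.

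The *directed $k$-cycle hypothesis* states that for every $\lambda>0$ there is a $k$ for which directed $k$-cycles in graphs with $h$ edges cannot be detected in time $O(h^{2-\lambda})$ [3]. Several other fine-grained hypotheses were refuted in 2026 (see [9]). We know of no refutation of this one, and we state Theorem 4 as a reduction that is valid in either case.

Our tools also have precedents. Signed lifts are related to the 2-lifts of Bilu and Linial [7]. The difference is that our nodes carry different sets of signs, so that the product of two signs can be transported only by memory. Lemma 3 is a direct-sum consequence of the Gap-Hamming bound of Chakrabarti and Regev [10]; see [8] for an information-theoretic approach to such statements. Lemma 5 uses Beneš routing [5] and rotation maps [22].

## 3 The second-order measures

Table 1 collects the notation. Every node has an out-edge, weights are polynomially bounded positive integers, and an undirected edge counts as two directed edges. The rational constants $\alpha,c\in(0,1)$ are fixed, and hidden constants may depend on them. Algorithms may be randomized, with success probability $2/3$. The notation $\tilde O$ hides polylogarithmic factors.

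**Table 1** Main symbols

| Symbols | Definitions |
|---|---|
| $n,m$ | Numbers of nodes and directed edges |
| $I_i,O_i$ | In-neighbors and out-neighbors of $i$ |
| $p_{i,j}$ | First-order transition probability |
| $\alpha,c$ | Memory weight and decay factor |
| $d_i,\tau_{i,j}$ | Degree and number of common neighbors (undirected graphs) |
| $\mathbf M$ | Edge-to-edge transition matrix |
| $\mathbf F_t$ | Matrix of $t$-step node-to-node probabilities |

The first step of the surfer follows $p_{i,j}$. After a step from $i$ to $j$, it moves to $k\in O_j$ with probability

$$p_{i,j,k}=\frac{(1-\alpha)p_{j,k}+\alpha p_{i,k}}{Z_{i,j}},\qquad Z_{i,j}=1-\alpha+\alpha\sum_{k\in O_i\cap O_j}p_{i,k}.\tag{1}$$

Note that $1-\alpha\le Z_{i,j}\le1$. We have $\mathbf F_0=\mathbf I$ and $\mathbf F_t=\mathbf H\mathbf M^{t-1}\mathbf E$, where $\mathbf H$ takes the first step and $\mathbf E$ maps each edge to its head. Personalized PageRank, SimRank and SimRank\* are defined in [26] as

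$$\mathrm{PP}=(1-c)\sum_{t\ge0}c^t\mathbf F_t,\qquad \mathrm{SR}=(1-c)\sum_{t\ge0}c^t\mathbf F_t\mathbf F_t^{\mathsf T},$$

$$\mathrm{SS}=(1-c)\sum_{t,t'\ge0}\Big(\frac c2\Big)^{t+t'}\binom{t+t'}{t}\mathbf F_t\mathbf F_{t'}^{\mathsf T}.\tag{2}$$

The PageRank vector PR is the average of the rows of PP.

The *single-source* problem asks for PR or for one row of a matrix in (2). The *all-pairs* problem asks for a whole matrix. A time bound holds at *high precision* if, for every constant $C$, additive error $n^{-C}$ per entry can be achieved within that bound. The hidden constants may depend on $C$.

On an unweighted undirected graph, we split (1) into two kinds of moves. A *plain move* goes to each neighbor of $j$ with probability $(1-\alpha)/(d_jZ_{i,j})$. A *memory move* goes to each common neighbor of $i$ and $j$ with probability

$$\frac{\alpha}{d_iZ_{i,j}}=\frac{\alpha}{(1-\alpha)d_i+\alpha\tau_{i,j}}.\tag{3}$$

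The first move counts as plain.

## 4 The signed lift

### 4.1 Cancelling the unwanted walks

**Definition 1** (*Skeleton and lift*) A *skeleton* is a simple undirected graph in which each node $v$ has a type $T_v\subseteq\{1,2\}$. Each edge $uv$ has a *twist* $\theta_{uv,a}\in\{\pm1\}$ for each $a\in T_u\cap T_v$. We require $T_u\cap T_v\cap T_w=\emptyset$ for every triangle $uvw$.

The *lift* has a copy $(v,y)$ of $v$ for every $y\in\{\pm1\}^{T_v}$. Copies $(u,x)$ and $(v,y)$ are adjacent if $uv$ is an edge and $x_ay_a=\theta_{uv,a}$ for all $a\in T_u\cap T_v$.

Twists equal $+1$ unless specified. A node is *full*, *half* or *neutral* if its type has size two, one or zero. For full nodes $q$ and $z$, let $q^+=(q,+1,+1)$ and define the *contrast*

$$\rho_q(z)=\sum_{y\in\{\pm1\}^2}y_1y_2\,\mathrm{PP}\big(q^+,(z,y)\big).$$

If $vw$ is an edge, a copy of $v$ is adjacent to $2^{|T_w\setminus T_v|}$ copies of $w$. If $uvw$ is a triangle, adjacent copies of $u$ and $v$ have $2^{|T_w\setminus(T_u\cup T_v)|}$ common neighbors among the copies of $w$, since they constrain disjoint sets of coordinates. Hence the quantities $d$, $\tau$ and $Z$ of the lift depend on neither the copies nor the twists. We index them by skeleton nodes, but they always refer to the lift.

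The *trace* of a walk is its sequence of skeleton nodes together with the kind of each move. Its distribution does not depend on the twists. The *weight* of a trace with $t$ moves is $(1-c)c^t$ times its probability. This is the probability of obtaining that trace when the surfer stops with probability $1-c$ before each move.

A move from $v$ to $w$ is *safe* if $v$ is full, or if it is a memory move and $T_v\cup T_w=\{1,2\}$. A trace is safe if all its moves are safe.

**Lemma 1** *For a walk started at $q^+$, a safe trace ending at a full node $z$ determines the final copy $(z,y)$. Call $y_1y_2$ its sign. Then $\rho_q(z)$ is the sum of weight times sign over the safe traces from $q$ to $z$. If all twists are $+1$, all these signs are $+1$.*

*Proof* Condition on the trace. In a plain move, the new node takes the coordinates it shares with the current node from that node, multiplied by the twists. In a memory move, it does the same with both the current and the previous node. All its other coordinates are fresh independent fair signs.

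Along a safe trace, the types of the last two nodes cover $\{1,2\}$, and all their coordinates are determined. This follows by induction from the definition of a safe move. Each determined coordinate is a product of twists.

Suppose instead that a move from $v$ to $w$ is unsafe. Then some coordinate $a\notin T_v$ is either absent from $w$ or freshly drawn there. Moves copy coordinates only from the last two nodes. Thus the final $y_a$ is a fair sign independent of the other coordinate, and $y_1y_2$ has conditional mean zero. □

### 4.2 Reading contrasts from the other measures

To attach a *tap* to a full node $z$, we add a path $z,z^*,z^\circ$, where $z^*$ is full and $z^\circ$ is neutral. Each copy of $z^*$ has degree two and lies in no triangle. Every move out of $z^\circ$ is unsafe.

**Lemma 2** *A lift can be changed in linear time into unweighted directed graphs with the following properties.*

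*(a) For a given full node $q$, the signed sum of PR over the copies of any full node $z$ is $\frac c2\rho_q(z)$.*

*(b) For every full node $q$ and every tap, a signed sum of four entries in row $q^+$ of SR equals $\frac{c}{2(1-c)}\rho_q(z^*)$. The same holds for SS, with $c$ replaced by $c/(2-c)$ in this expression and in the definition of $\rho$. The number of nodes and the maximum degree grow by at most a constant factor.*

*Proof* (a) Double the number of nodes by adding nodes whose only edge is a one-way edge to $q^+$. A surfer starting at such a node reaches $q^+$ and then takes a first-order step. It therefore contributes $c\rho_q(z)$. The starts at old nodes contribute zero in total, because negating coordinate 1 everywhere is an automorphism of the lift.

(b) Delete each $z^\circ$. Give each copy $(z^*,y)$ a one-way edge to a new node $o_{z,y}$, whose only out-edge is a loop. The walk is unchanged until it would have entered a deleted node. Traces that pass through such a node contribute zero, so the contrast at $z^*$ is unchanged. Each visit to $(z^*,y)$ is followed by absorption with probability $1/2$. In the new graph, therefore,

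$$\mathrm{PP}(q^+,o_{z,y})=\frac{c}{2(1-c)}\mathrm{PP}\big(q^+,(z^*,y)\big).$$

A surfer starting at $o=o_{z,y}$ stays there, so $\mathrm{SR}(q^+,o)=\mathrm{PP}(q^+,o)$. Finally, $\sum_{t'}\binom{t+t'}t(c/2)^{t'}=(1-c/2)^{-t-1}$. Hence $\mathrm{SS}(q^+,o)$ equals $\mathrm{PP}(q^+,o)$ with decay factor $c/(2-c)$. □

## 5 The Monte Carlo method

We consider two models. A *streaming algorithm* makes passes over the edges, which arrive in an arbitrary fixed order, and reports its answer after the last pass. A *query algorithm* may ask for a degree, for the $i$th neighbor of a node, or whether a given edge is present.

**Theorem 1** *There is a constant $C$ such that the following holds for $Cn\le m\le n^2$ and $0<\epsilon\le1/C$. Consider estimating a given row of PP to $\ell_1$ error $\epsilon$ on unweighted undirected graphs with at most $n$ nodes and $m$ edges. Every $p$-pass streaming algorithm with $S$ bits has*

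$$pS=\Omega(\min\{m,n/\epsilon^2\}),$$

*and every query algorithm makes $\Omega(\min\{m,n/\epsilon^2\})$ queries. The same bounds hold for PR on unweighted directed graphs.*

### 5.1 Estimating many inner products

We use the following consequence of [10, Theorem 2.7]. There is a constant $\epsilon_0>0$ such that, if Alice and Bob hold independent uniform $x,y\in\{\pm1\}^D$, then finding the sign of $\langle x,y\rangle$ with error probability at most $\epsilon_0$ takes $\Omega(D)$ bits of communication.

**Lemma 3** *There is a constant $\delta>0$ with the following property for all large $Nd$. Alice holds $x_1,\dots,x_N\in\{\pm1\}^d$ and Bob holds $y_1,\dots,y_N\in\{\pm1\}^d$. Let $s_j=\langle x_j,y_j\rangle$. Suppose that on every input, with probability $2/3$, Bob outputs $\hat s$ with $\|\hat s-s\|_1\le\delta N\sqrt d$. Then the protocol uses $\Omega(Nd)$ bits, even with public randomness.*

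*Proof* Repeat the protocol $O(\log(1/\delta))$ times, and select an output that is within $2\delta N\sqrt d$ of a majority of the outputs. With probability at least $1-\delta$ its error is at most $3\delta N\sqrt d$. Call this event success.

Split uniform inputs $x,y$ of length $D=Nd$ into $N$ blocks. The players draw public fair signs $\xi_j$ and run the protocol on the blocks $\xi_jx_j$ and $y_j$. Let $s$ and $\hat s$ refer to this run. Then $\langle x,y\rangle=\sum_j\xi_js_j$. The modified input is uniform and independent of $\xi$, so $(s,\hat s)$ is independent of $\xi$.

Let $\Lambda=\delta^{-1/3}$, and let $\psi$ truncate a number to $[-\Lambda\sqrt d,\Lambda\sqrt d]$. On success,

$$\sum_j(\psi(\hat s_j)-\psi(s_j))^2\le2\Lambda\sqrt d\cdot3\delta N\sqrt d=6\delta^{2/3}D.$$

Also $\mathbb E(\psi(s_j)-s_j)^2\le\mathbb Es_j^4/(\Lambda^2d)\le3\delta^{2/3}d$. Bob computes $Y=\sum_j\xi_j\psi(\hat s_j)$. Averaging over $\xi$ removes the cross terms, and so

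$$\mathbb E\big[(Y-\langle x,y\rangle)^2\,\mathbf 1_{\rm success}\big]\le18\delta^{2/3}D.$$

Thus $|Y-\langle x,y\rangle|\le\delta^{1/6}\sqrt D$ except with probability $\delta+18\delta^{1/3}$. Each value of $\langle x,y\rangle$ has probability $O(D^{-1/2})$, so $|\langle x,y\rangle|\le\delta^{1/6}\sqrt D$ has probability $O(\delta^{1/6}+D^{-1/2})$. For small $\delta$ and large $D$, the sign of $Y$ is wrong with probability less than $\epsilon_0$. □

### 5.2 The hard graph

*Proof of Theorem 1* Let $d\le N$, and fix a $d$-regular bipartite graph $\Gamma\subseteq[N]\times[N]$. Index the entries of $x_j$ and $y_j$ by the pairs $(i,j)\in\Gamma$. Build the following skeleton.

- There is a full node $q$.
- For each $i$, there is a triangle $u_ia_ib_i$, where $u_i$ is full, $a_i$ has type $\{1\}$ and $b_i$ has type $\{2\}$. The node $u_i$ is adjacent to $q$.
- For each $j$, there is a full node $z_j$. For $(i,j)\in\Gamma$, there is an edge $a_iz_j$ with twist $x_{i,j}$ and an edge $b_iz_j$ with twist $y_{i,j}$.

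The only triangles are $u_ia_ib_i$ and $z_ja_ib_i$. The degrees in the lift are $d_q=N$, $d_{u_i}=3$, $d_{a_i}=d_{b_i}=2d+4$ and $d_{z_j}=2d$.

Call a safe trace from $q$ to $z_j$ *direct* if it visits none of $z_1,\dots,z_N$ before its end. Its last move is a memory move from the edge $a_ib_i$, traversed in either direction, for some $(i,j)\in\Gamma$. All earlier coordinates are $+1$, so its sign is $x_{i,j}y_{i,j}$.

By regularity, the direct traces belonging to a pair $(i,j)$ have the same total weight for all pairs in $\Gamma$. Write this weight as $\beta/(Nd)$. The number $\beta$ does not depend on $x$ or $y$. The trace $q,u_i,a_i,b_i,z_j$ shows that

$$\beta\ge Nd\,(1-c)c^4\cdot\frac1N\cdot\frac13\cdot\frac\alpha3\cdot\frac{\alpha}{2d+4}\ge\beta_0:=\frac{(1-c)c^4\alpha^2}{54}.$$

Every other safe trace ending in $\{z_1,\dots,z_N\}$ leaves some $z_j$ for a half node and then makes a memory move. Those two nodes have only one common neighbor. By (3), this move has conditional probability at most $\alpha/(2(1-\alpha)d)$. The surfer makes $c/(1-c)$ moves in expectation, so all these traces together have weight at most $C_1/d$, for a constant $C_1$. Lemma 1 gives

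$$\sum_j\Big|\rho_q(z_j)-\frac{\beta}{Nd}\langle x_j,y_j\rangle\Big|\le\frac{C_1}d.\tag{4}$$

An estimate of row $q^+$ with $\ell_1$ error $\epsilon$ therefore yields the $N$ inner products with total error at most $Nd(\epsilon+C_1/d)/\beta_0$. This is at most $\delta N\sqrt d$ when

$$\Big(\frac{2C_1}{\delta\beta_0}\Big)^2\le d\le\Big(\frac{\delta\beta_0}{2\epsilon}\Big)^2.\tag{5}$$

Take $N=\lfloor n/64\rfloor$ and $d=\lfloor\min\{N,\ m/n,\ (\delta\beta_0/(2\epsilon))^2\}\rfloor$. For large $C$, condition (5) holds and $Nd=\Omega(\min\{m,n/\epsilon^2\})$. The lift has $12N+4$ nodes and $32N+16Nd$ directed edges. It stays within the limits $n$ and $m$ even after the additions of Lemma 2(a).

Alice knows the copies of the edges $a_iz_j$, and Bob knows all other edges. They can simulate a streaming algorithm with $2pS$ bits. They can also simulate a query with $O(1)$ bits, because each answer depends on at most one twist when adjacency lists are sorted by skeleton node. Lemma 3 gives both bounds. For PR, apply Lemma 2(a) and replace $\epsilon$ by $2\epsilon/c$ in the calculation. □

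### 5.3 The matching upper bound

The upper bound is the Monte Carlo method of [26], implemented by acceptance–rejection as in [23].

**Theorem 2** *Let $0<\epsilon\le1/2$. On weighted directed graphs, PR or a row of PP can be estimated to $\ell_1$ error $\epsilon$ with $O(\log(1/\epsilon))$ passes and $O(\min\{m,n/\epsilon^2\}\log n)$ bits. On unweighted graphs, $O(\min\{m,n/\epsilon^2\})$ queries suffice.*

*Proof* If $m\le n/\epsilon^2$, store the graph. Otherwise simulate $\pi=\lceil400n/\epsilon^2\rceil$ walks in parallel. By Cauchy–Schwarz, the empirical distribution of their endpoints has expected $\ell_1$ error at most $\sqrt{n/\pi}\le\epsilon/20$.

To continue from an edge $(i,j)$, propose a first-order step from $j$ with probability $1-\alpha$, and from $i$ with probability $\alpha$. Accept the proposed node if it lies in $O_j$. The accepted node has distribution (1), and the acceptance probability is at least $1-\alpha$.

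One such round takes one pass of reservoir sampling and one pass of testing, or $O(1)$ queries per walk. The number of rounds of a walk has a geometric tail. Stopping after $O(\log(1/\epsilon))$ rounds thus adds at most $\epsilon/20$ to the expected error. Markov's inequality bounds both the error and the number of queries. □

## 6 The single-source algorithm

The algorithms of [26] take time $\tilde O(\sigma)$ at high precision. The next theorem identifies the best possible exponent in $m$.

**Theorem 3** *Let $\gamma\ge1$, and choose any one of PR, PP, SR and SS. The following statements are equivalent.*

*(i) Edge triangle counting takes time $\tilde O(m^\gamma)$.*

*(ii) The high-precision single-source problem takes time $\tilde O(m^\gamma)$ on weighted directed graphs.*

*(iii) It takes time $\tilde O(m^\gamma)$ on unweighted directed graphs.*

*For PP, the graphs in (iii) may be restricted to undirected graphs.*

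*Proof* Assume (i). For a nonnegative edge vector $\mathbf s$, put $u_{i,j}=s_{i,j}/Z_{i,j}$. By (1),

$$[\mathbf M^{\mathsf T}\mathbf s]_{j,k}=(1-\alpha)p_{j,k}\sum_{i\in I_j}u_{i,j}+\alpha\sum_{i\in I_j\cap I_k}u_{i,j}p_{i,k},$$

$$Z_{i,j}[\mathbf M\mathbf s]_{i,j}=(1-\alpha)\sum_{k\in O_j}p_{j,k}s_{j,k}+\alpha\sum_{k\in O_i\cap O_j}p_{i,k}s_{j,k}.$$

The first sums take linear time in total. For the others, form a tripartite graph on three copies of the node set, with the edges in the roles $(i,j)$, $(j,k)$ and $(i,k)$. Each remaining sum, including the one in $Z_{i,j}$, runs over the triangles on one edge and multiplies labels on the other two edges.

Round the labels to $O(\log m)$ bits. For each pair of bit positions, keep only the labeled edges whose bit is one, and count triangles. Thus $O(\log^2m)$ calls give either matrix–vector product.

Truncating the series (2) at length $O(\log m)$ leaves polylogarithmically many products. The matrices are stochastic and $Z_{i,j}\ge1-\alpha$, so rounding errors grow by at most a polynomial factor. This proves (ii), which implies (iii).

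Assume (iii). Let $G_0$ have $h$ edges and no isolated nodes, and let $t_e$ be the number of triangles on the edge $e$. We may assume that $G_0$ contains an isolated edge $e_0$. Order its nodes, and build the following skeleton.

- There is a full node $q$.
- Each node $u$ of $G_0$ gives nodes $u^0,u^1,u^2$ of types $\emptyset,\{1\},\{2\}$. Both $u^1$ and $u^2$ are adjacent to $w^0$ for each neighbor $w$ of $u$.
- Each edge $e=uv$ with $u<v$ gives a full node $z_e$ with a tap, the edge $qz_e$, and the triangle $z_eu^1v^2$.

The lift has $\Theta(h)$ nodes and edges. It has $d_{z_e}=4$, $\tau_{z_e,u^1}=\tau_{z_e,v^2}=1$ and $\tau_{u^1,v^2}=1+t_e$. By (iii) and Lemma 2, we can find all contrasts $\rho_q(z_e^*)$ to within $h^{-4}$.

Split each safe trace from $q$ to $z_e^*$ at its last visit to $q$. The move out of $q$ is uniform, since $q$ lies in no triangle. The remainder stays in $\{z_e,z_e^*,u^1,v^2\}$, because every move from a half node to a neutral node is unsafe and memory moves follow triangles. Hence

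$$\rho_q(z_e^*)=\rho_q(q)\,\frac ch\,f_e(t_e).\tag{6}$$

Here $f_e(t_e)$ sums $c^{\rm length}$ times probability over the safe continuations from the edge $(q,z_e)$ that avoid $q$ and end at $z_e^*$.

These continuations use nine directed edges. All their transition probabilities are determined by the degrees, except for the two memory moves from $u^1v^2$ to $z_e$. By (3), those have the form

$$\frac{\alpha}{(1-\alpha)d+\alpha(1+t_e)},\qquad d\in\{d_{u^1},d_{v^2}\}.$$

So $f_e(t)$ can be evaluated for any $t\ge0$ by solving a linear system of constant size. It satisfies $c/4\le f_e(t)\le1/(1-c)$.

Every term of $f_e(t)$ is nonincreasing in $t$. The term of the continuation $z_e,u^1,v^2,z_e,z_e^*$ is the displayed fraction times a factor that is $\Omega(1)$ and independent of $t$. Since $d=O(h)$, we obtain

$$f_e(t)-f_e(t+1)=\Omega(h^{-2})\qquad(0\le t\le h).$$

Finally, $\rho_q(q)\ge1-c$ and $t_{e_0}=0$. Dividing (6) by the same equation for $e_0$ gives $f_e(t_e)$ to within $O(h^{-3})$. For large $h$, binary search recovers $t_e$ exactly. □

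*Time complexity:* By [2,20], each measure can be computed in time $m^{18/13+o(1)}$. Any polynomial improvement would carry over to the whole equivalence class of [14].

The difficulty does not come only from the size of the output.

**Corollary 1** *For any of the four measures, on the graphs of Theorem 3(iii), computing one entry at high precision in time $\tilde O(m^\gamma)$ implies triangle detection in time $\tilde O(m^\gamma)$.*

*Proof* In the skeleton above, make the nodes $w^0$ full, and join them to a new full node $z$ with a tap. If $G_0$ has no triangle, no safe trace from $q$ reaches any $w^0$, so $\rho_q(z^*)=0$. A triangle on $e=uv$ and $w$ gives the safe trace $q,z_e,u^1,v^2,w^0,z,z^*$, so $\rho_q(z^*)\ge h^{-O(1)}$. Four entries distinguish the two cases. □

## 7 The all-pairs problem

At maximum degree $n^\mu$, running the single-source algorithm of [26] from every node takes time $\tilde O(n^{2+2\mu})$. In the first order, polylogarithmically many $n\times n$ matrix products suffice. We show that the second order can encode a graph that has about one node for each of its own *edges*.

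**Theorem 4** *Let $0<\mu\le1$ and $0<\lambda<1$. Suppose that all-pairs PP can be computed at high precision in time $O(n^{2+\mu-\lambda})$ on unweighted undirected graphs with at most $n$ nodes and maximum degree at most $n^\mu$. Then, for every fixed $k$, directed $k$-cycles in graphs with $h$ edges can be detected in time $O(h^{2-\lambda/4})$. The same holds for SR and SS on unweighted directed graphs with in- and out-degrees at most $n^\mu$.*

### 7.1 Detecting strips

**Definition 2** (*Strip*) A *strip graph* is an undirected graph with layers $V_1,\dots,V_L$, whose edges join layers at distance one or two. A *strip* from $v_1$ to $v_L$ is a sequence $v_1,\dots,v_L$ with $v_\ell\in V_\ell$, in which any two nodes one or two positions apart are adjacent.

**Lemma 4** *Fix $L\ge3$. From a strip graph with $n_0$ nodes and maximum degree $\Delta\ge1$, one can construct in nearly linear time a lift with $O(n_0\log n_0)$ nodes and maximum degree $O(\Delta)$. For every $x\in V_1$ and $y\in V_L$, one contrast at a tap, known to within $n_0^{-2L-17}$, decides whether there is a strip from $x$ to $y$, provided that $n_0$ is large.*

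*Proof* For each $x\in V_1$, add a node $x'$ in layer 0, adjacent to $x$ and to its neighbors in $V_2$. Add a full node $q_x$ adjacent to $x'$ and $x$.

For each $y\in V_L$, put $y_0=y$ and add a tail $y_1,\dots,y_J$ in layers $L+1,\dots,L+J$. Join $y_i$ to $y_{i+1}$ and $y_{i+2}$ for $i\ge0$, and join $y_1$ to the neighbors of $y$ in $V_{L-1}$. Add a full node $z_y$ with a tap, adjacent to $y_{J-1}$ and $y_J$.

Give the odd layers type $\{1\}$ and the even layers type $\{2\}$. Every triangle contains half nodes of both types, so this is a skeleton. All twists are $+1$.

Consider a safe trace between full nodes, and a maximal run of half nodes in it. Consecutive nodes of the run have different types, so they lie in consecutive layers. Nodes two positions apart are adjacent, so they lie in different layers. The layer number is therefore monotone along the run.

The first two nodes of the run form a triangle with the preceding full node, and the last two form a triangle with the following one. Each $q_x$ and each $z_y$ lies in exactly one triangle. Hence the run either returns to the full node it came from, or is a *crossing* between some $q_x$ and some $z_y$. A crossing contains a strip from $x$ to $y$ and the whole tail of $y$.

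For $2\le i\le J-3$, both ends of the edge $y_iy_{i+1}$ have degree 6, and they have two common neighbors. In either direction, the only safe move from this edge continues along the tail. By (3), it has probability $\kappa=\alpha/(6-4\alpha)$. A surfer that enters this part of a tail thus passes it, without stopping or moving unsafely, with probability

$$\zeta=(c\kappa)^{J-4}.$$

If there is no strip from $x$ to $y$, every safe trace from $q_x$ to $z_y^*$ has at least two crossings. Its first two attempts to pass a tail must both succeed, so $\rho_{q_x}(z_y^*)\le\zeta^2$.

If there is a strip, following it gives a safe trace with $L+J+3$ moves. Of these, $J-4$ contribute the factor $\zeta$, and each of the other $L+7$ has probability $\Omega(1/n_0)$. So $\rho_{q_x}(z_y^*)=\Omega(\zeta n_0^{-L-7})$.

Choose the least $J$ with $\zeta\le n_0^{-L-8}$. Then $J=O(\log n_0)$. The contrast is at most $n_0^{-2L-16}$ in the first case and $\Omega(n_0^{-2L-15})$ in the second. □

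As a first application, take four copies of the nodes of a graph as layers. Join copies of adjacent nodes at layer distance one or two. A strip between two adjacent nodes is exactly a 4-clique. Thus high-precision all-pairs computation on $n$ nodes is at least as hard as 4-clique detection, up to logarithmic factors.

### 7.2 Storing nodes in edges

**Lemma 5** *Fix integers $k\ge1$ and $r\ge s\ge1$, and put $g=r+s-1$. Let $D$ be a directed graph with layers $U_0,\dots,U_k$, each of at most $b^g$ nodes. Its edges go from each layer to the next, at most $b^g$ per layer. Let $X\subseteq U_0$ and $Y\subseteq U_k$ have at most $b^r$ nodes each.*

*In time $\tilde O(b^{r+s+3})$ one can construct a strip graph with $O(1)$ layers, $O(b^{r+1})$ nodes and maximum degree $O(b^{s+2})$. Its first layer is $X$ and its last is $Y$. It has a strip from $x$ to $y$ exactly when $D$ has a path from $x$ to $y$.*

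*Proof* *Reducing the degrees.* Subdivide every edge of $D$. Connect each original node to the nodes on its out-edges by an out-tree of depth $g$ and branching at most $b$. Treat its in-edges symmetrically. The result has $2gk+1$ layers of at most $b^g$ nodes, and all in- and out-degrees are at most $b$. Name the nodes of each layer by strings in $[b]^g$.

*Changing one digit at a time.* A *state* is a string in $[b]^{g+1}$, read as a name followed by an extra digit. An *elementary step* is a relation on states that changes at most one prescribed digit.

We pass from one layer to the next in two stages. First we overwrite the extra digit with the index of any out-edge of the named node. This is an elementary step. Then we apply the map $(u,a)\mapsto(v,a')$, where the $a$th out-edge of $u$ is the $a'$th in-edge of $v$. This map is injective, so it extends to a permutation of all states.

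Every permutation of $[b]^{g+1}$ is a product of $2g+1$ elementary permutations [5]. To see this, join the last $g$ digits of each state to the last $g$ digits of its image. This gives a $b$-regular bipartite multigraph. Color its edges properly with $b$ colors, which takes nearly linear time [12]. Change the first digit to the color, permute the other digits recursively within each color, and change the first digit to its final value.

At the very end, reset the extra digit to 1. We now have $O(1)$ elementary steps that can lead from $(x,1)$ to $(y,1)$ exactly when $x$ reaches $y$ in $D$.

*Using two registers.* Write a state as $(Q,A',B')$, with $r-s$, $s$ and $s$ digits. Store it in two registers $A=(Q,A')$ and $B=(Q,B')$. Replace each elementary step by a step on $A$ followed by a step on $B$. If the prescribed digit is in $A'$ or $B'$, one register changes it and the other is idle. If it is in $Q$, then $A$ changes it and $B$ copies it. We require the two copies of $Q$ to agree before the first step and after the second.

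Let $L'$ be the number of register steps. After each of them, the two copies of $Q$ differ in at most one digit. So a value of one register can occur with only $O(b^{s+1})$ values of the other.

*Building the layers.* The layers are $X,W_{-1},W_0,W_1,\dots,W_{L'},Y$. The layers $W_{-1}$ and $W_0$ consist of the values of $A$ and of $B$. Two such values are adjacent if their copies of $Q$ agree.

For $\ell\ge1$, a node of $W_\ell$ is a pair $(w,w')$ of old and new values of the register used in step $\ell$. The two values may differ only in the prescribed digit. We call $w'$ the *value* of the node. Join $(w,w')$ to

- every node of $W_{\ell-2}$ with value $w$, and
- every node of $W_{\ell-1}$ whose value, held in the other register, permits the change from $w$ to $w'$ in step $\ell$.

Join $x\in X$ to the two register values of $(x,1)$ in $W_{-1}$ and $W_0$. Join $y\in Y$ to the nodes of $W_{L'-1}$ and $W_{L'}$ that carry the respective register values of $(y,1)$.

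Along a strip, the edges that skip a layer enforce that old values are remembered correctly. The edges between consecutive layers enforce that every step is permitted. Thus strips correspond exactly to runs of the register program.

Each layer has at most $b^{r+1}$ nodes, and each value occurs on at most $b$ nodes of a layer. The edges between consecutive $W$-layers therefore contribute $O(b^{s+2})$ to a degree, and the skipping edges contribute $O(b)$. A register value belongs to $b^s$ states, so the edges at $X$ and $Y$ contribute $O(b^s)$. Enumerating all candidate edges takes the stated time. □

*Proof of Theorem 4* By color-coding [1], it suffices to solve a constant number of layered instances. In each, the layers $U_0,\dots,U_k$ have at most $2h$ nodes and out-edges each, $U_k$ is a copy of $U_0$, and we ask whether some node of $U_0$ reaches its own copy.

Let $r$ be a large constant. Put $s=\lceil\mu r\rceil$, $g=r+s-1$ and $b=\lceil(2h)^{1/g}\rceil$. Split $U_0$ into at most $b^{s-1}\le b^{\mu r}$ groups of at most $b^r$ nodes. Apply Lemmas 5 and 4 to each group and its copy. For SR and SS, also apply Lemma 2(b).

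Each resulting graph has $O(b^{r+1}\log b)$ nodes and maximum degree $O(b^{s+2})$. Let $n=\lceil b^{r+4/\mu}\rceil$. For large $b$, the graph has at most $n$ nodes and maximum degree at most $b^{s+3}\le n^\mu$. It is built in time $O(n^{1+\mu})$. One all-pairs computation, repeated $O(\log h)$ times to reduce the failure probability, settles the group. The total time is

$$\tilde O\big(b^{\mu r}n^{2+\mu-\lambda}\big)=\tilde O\big(b^{(2+2\mu-\lambda)r+12/\mu}\big).$$

Since $b^g=\Theta(h)$ and $g\ge(1+\mu)r-1$, the exponent of $h$ in this bound tends to $2-\lambda/(1+\mu)\le2-\lambda/2$ as $r$ grows. Fix $r$, independently of $k$, so that it is below $2-\lambda/4$. □

### 7.3 Batching the iteration

We use the following bound, due to Uznański and to Amanov, van den Berg and Zuiddam, as stated in [9, Theorem 2.2]. For $0<\mu\le1$, a matrix product with dimensions $n,n^\mu,n^\mu$ takes time $n^{(1+\mu/2)^2+o(1)}$.

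**Theorem 5** *Let $0<\mu\le1$. On weighted directed graphs with in- and out-degrees at most $n^\mu$, all-pairs PP, SR and SS can be computed at high precision in time $n^{2+\mu+\mu^2/4+o(1)}$.*

*Proof* Construct $\mathbf M$ from (1) in time $\tilde O(n^{1+2\mu})$. Group its rows by the head of the edge and its columns by the tail. It is then block diagonal, with one $|I_j|\times|O_j|$ block for each node $j$. Applying $\mathbf M$ or $\mathbf M^{\mathsf T}$ to $n$ vectors thus takes $n$ products with dimensions at most $n,n^\mu,n^\mu$. Applying $\mathbf H$, $\mathbf E$ or their transposes takes time $O(nm)$. With truncation and rounding as in Theorem 3, polylogarithmically many such operations evaluate (2). □

## 8 Conclusions

One step of memory makes autoregressive proximity measures harder to compute than their first-order forms. For PageRank vectors in edge streams the separation is unconditional, and the better of sampling and storing the graph is optimal up to logarithmic factors. At high precision, the single-source problem has exactly the exponent of edge triangle counting.

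Two gaps remain. The all-pairs lower bound is conditional, and its exponent differs from that of the upper bound by $\mu^2/4$. Our lower bounds for PageRank, SimRank and SimRank\* use directed graphs, and we have not proved them for undirected graphs.

## References

1. Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM **42**(4), 844–856 (1995)
2. Alon, N., Yuster, R., Zwick, U.: Finding and counting given length cycles. Algorithmica **17**(3), 209–223 (1997)
3. Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., Wein, N.: Algorithms and hardness for diameter in dynamic graphs. In: ICALP (2019)
4. Avena, L., Bet, G., Schroeder, L., Stegehuis, C.: node2vec or triangle-biased random walks: stationarity, regularity & recurrence. arXiv:2604.13681 (2026)
5. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press, New York (1965)
6. Bertram, C., Jensen, M.V.: Personalized PageRank estimation in undirected graphs. arXiv:2602.10843 (2026)
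7. Bilu, Y., Linial, N.: Lifts, discrepancy and nearly optimal spectral gap. Combinatorica **26**(5), 495–519 (2006)
8. Braverman, M., Garg, A., Pankratov, D., Weinstein, O.: Information lower bounds via self-reducibility. In: CSR (2013)
9. Bringmann, K., Gorbachev, E.: Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091 (2026)
10. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. **41**(5), 1299–1317 (2012). arXiv:1009.3460
11. Chen, L., Kol, G., Paramonov, D., Saxena, R., Song, Z., Yu, H.: Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251 (2021)
12. Cole, R., Ost, K., Schirra, S.: Edge-coloring bipartite multigraphs in O(E log D) time. Combinatorica **21**(1), 5–12 (2001)
13. Das Sarma, A., Gollapudi, S., Panigrahy, R.: Estimating PageRank on graph streams. J. ACM **58**(3) (2011)
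14. Duraj, L., Kleiner, K., Polak, A., Vassilevska Williams, V.: Equivalences between triangle and range query problems. In: SODA (2020). arXiv:1908.11819
15. Grover, A., Leskovec, J.: node2vec: scalable feature learning for networks. In: KDD (2016)
16. Jiang, X., Liu, H., Luo, S., Xiao, X.: Near-optimality for single-source personalized PageRank. arXiv:2507.14462 (2025)
17. Kallaugher, J., Kapralov, M., Price, E.: Simulating random walks in random streams. arXiv:2112.07532 (2021)
18. Li, H., Shao, Y., Du, J., Cui, B., Chen, L.: An I/O-efficient disk-based graph system for scalable second-order random walk of large graphs. PVLDB **15** (2022)
19. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543 (2026)
20. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
21. Raftery, A.E.: A model for high-order Markov chains. J. R. Stat. Soc. Ser. B **47**(3), 528–539 (1985)
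22. Reingold, O., Vadhan, S., Wigderson, A.: Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. Math. **155**(1), 157–187 (2002)
23. Shao, Y., et al.: Memory-aware framework for fast and scalable second-order random walk over billion-edge natural graphs. VLDB J. **30** (2021)
24. Wu, Y., Bian, Y., Zhang, X.: Remember where you came from: on the second-order random walk based proximity measures. PVLDB **10**(1), 13–24 (2016)
25. Wu, Y., Shi, Z., Huang, S., et al.: SOWalker: an I/O-optimized out-of-core graph processing system for second-order random walks. In: USENIX ATC (2023)
26. Wu, Y., Zhang, X., Bian, Y., Cai, Z., Lian, X., Liao, X., Zhao, F.: Second-order random walk-based proximity measures in graph analysis: formulations and algorithms. VLDB J. **27**, 127–152 (2018)
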